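# Partially asynchronous cost approximation under smoothness relative to a separable kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patriksson's convergence theorem for the partially asynchronous cost approximation algorithm requires a Lipschitz continuous gradient and strongly monotone, Lipschitz continuous approximating mappings. This paper replaces these requirements by conditions relative to a kernel $h$, which may be any separable, strictly convex $C^1$ function. The objective $f$ is bounded from below, the functions $Lh\pm f$ are convex, and the mappings are continuous and monotone relative to $h$. Each processor uses the current value of its own component; this is not needed in the Euclidean case. For $N\ge2$ processors and asynchronism bound $P\ge2$, every feasible accumulation point is shown to be stationary when the scaled step length is below an explicit, kernel-independent bound. The bound exceeds Patriksson's, and is asymptotically best possible as $N\to\infty$. For Bregman steps on relatively strongly convex problems that have a solution, convergence is linear at a kernel-independent rate. An example shows that the condition on a processor's own component cannot be dropped for general kernels.

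**Keywords:** Cartesian product sets, cost approximation, partially asynchronous algorithms, relative smoothness, Bregman distances

## 1. Introduction

When the processors in a decomposition algorithm do not wait for each other, each subproblem is built from partly outdated data. The classical analyses bound the resulting gradient errors through a Lipschitz constant, and absorb them in a descent term which is quadratic in the step. Serial methods are known to need less: it is enough that the curvature of the objective be dominated by that of a convex kernel [2, 4, 5, 13]. We show that the same is true of the partially asynchronous cost approximation (CA) algorithm of Patriksson [16], provided that the kernel is separable and each processor uses the current value of its own component.

### 1.1. The problem under study

We consider the problem

[CDP]
$$\underset{x\in X}{\text{minimize}}\ f(x),\qquad X=\prod_{i\in\mathcal C}X_i,\qquad \mathcal C=\{1,\dots,N\},\quad N\ge2,$$

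where $f$ is in $C^1$ on an open set containing $X$. Each $X_i\subseteq\Re^{n_i}$ is the nonempty intersection of a closed convex set and an open convex set. This includes all closed convex sets, and also the domains of the entropy kernels. The set of stationary points is
$$\Omega=\{x\in X\mid\nabla f(x)^{\rm T}(y-x)\ge0\ \text{ for all }y\in X\}.$$

A *kernel* is a function $h(x)=\sum_ih_i(x_i)$, where $h_i$ is strictly convex on $X_i$ and in $C^1$ on an open set containing $X_i$. Its Bregman distances and their symmetrizations are
$$D_i(v,u)=h_i(v)-h_i(u)-\nabla h_i(u)^{\rm T}(v-u),\qquad S_i(v,u)=[\nabla h_i(v)-\nabla h_i(u)]^{\rm T}(v-u).$$
Thus $S_i(v,u)=D_i(v,u)+D_i(u,v)$. We write $D$ and $S$ for the sums over $i$. For $I\subseteq\mathcal C$, the subvectors $x_I$ and $x_{-I}$ hold the components inside and outside $I$.

ASSUMPTION 1 (Relative smoothness) *The function $f$ is bounded from below on $X$, and for some $L>0$ both $Lh-f$ and $Lh+f$ are convex on $X$.*

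If $\nabla f$ is Lipschitz continuous with modulus $L$, the convexity conditions hold with $h=\frac12\|\cdot\|^2$. We call this the *Euclidean case*.

Traffic assignment provides an example of another kind. Let $x$ be the vector of positive route flows, with one component $x_i$ per commodity. Let $\xi_a$ be the flow on link $a$, and $f(x)=\sum_a\int_0^{\xi_a}c_a$. Suppose that $c_a$ is continuous and nondecreasing on $[0,\infty)$, is in $C^1$ on $(0,\infty)$, and satisfies $\xi c_a'(\xi)\le\kappa_a$ for all feasible link flows. By the Cauchy–Schwarz inequality,
$$0\le d^{\rm T}\nabla^2f(x)d=\sum_ac_a'(\xi_a)\Big(\sum_{r\ni a}d_r\Big)^2\le\sum_a\kappa_a\sum_{r\ni a}\frac{d_r^2}{x_r}.$$
Assumption 1 therefore holds for the entropy $h(x)=\sum_rx_r\log x_r$, with $L=\max_r\sum_{a\in r}\kappa_a$. Costs such as $c_a(\xi)=\sqrt\xi$ are admitted, and for these $\nabla f$ need not be Lipschitz continuous.

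### 1.2. The partially asynchronous algorithm

The computing model is that of [3, Sec. 7.1] and [16, Sec. 4.1]. Let $x(t)=x^0\in X$ for $t\le0$. Processor $i$ updates $x_i$ at the times in a set $\mathcal T^i$ of nonnegative integers. At such a time it has access to the vector $x^i(t)$ with components $x_j(\tau^i_j(t))$, $j\in\mathcal C$.

ASSUMPTION 2 (Partial asynchronism) *For an integer $P\ge2$, every $P$ consecutive nonnegative integers include an element of each $\mathcal T^i$, and $t-P+1\le\tau_j^i(t)\le t$ always holds.*

At $t\in\mathcal T^i$, the processor finds $y_i(t)\in X_i$ such that
$$[\Phi_i(y_i(t),x^i(t))+\nabla_if(x^i(t))-\Phi_i(x_i(t),x^i(t))]^{\rm T}(y-y_i(t))\ge0,\qquad\forall y\in X_i,\tag{1}$$
and, with a fixed step length $\ell\in(0,1]$, sets
$$x_i(t+1)=x_i(t)+\ell\,[y_i(t)-x_i(t)].\tag{2}$$
At other times $x_i(t+1)=x_i(t)$. The computations are called *non-redundant* [16, Sec. 4.3] if
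$$\tau_i^i(t)=t,\qquad t\in\mathcal T^i,\quad i\in\mathcal C.\tag{3}$$

ASSUMPTION 3 (Monotonicity relative to the kernel) *The mappings $\Phi_i:X_i\times X\mapsto\Re^{n_i}$ are continuous, and the subproblems (1) have solutions. There is a $\gamma>0$ such that, for all $x\in X$ and $u,y\in X_i$, the point $v=u+\ell(y-u)$ satisfies*
$$S_i(v,u)\le\gamma\,[\Phi_i(y,x)-\Phi_i(u,x)]^{\rm T}(v-u).\tag{4}$$

The constant $\gamma$ is the effective step length. There are two main instances.

(i) If $h=\frac12\|\cdot\|^2$ and each $\Phi_i(\cdot,x)$ is strongly monotone with modulus $m$, then (4) holds with $\gamma=\ell/m$.

(ii) For any kernel, (4) holds for every $\ell\in(0,1]$ if $\Phi_i(\cdot,x)-\nabla h_i/\gamma$ is monotone. The mapping $\Phi_i$ need not be a gradient.

The choice $\Phi_i(\cdot,x)=\nabla h_i/\gamma$ and $\ell=1$ gives the *Bregman step*
$$x_i(t+1)=\arg\min_{y\in X_i}\{\nabla_if(x^i(t))^{\rm T}y+D_i(y,x_i(t))/\gamma\}.$$

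### 1.3. Scope and preview

Theorem 14 of [16] concerns the Euclidean case, with closed sets and with strongly monotone, Lipschitz continuous mappings. It states that accumulation points are stationary when
$$\gamma L<\frac2{1+(N+1)P}.\tag{5}$$
For proximal gradient steps under (3), Zhou et al. [21, Thm. 5 and Rem. 1] obtain the range $\gamma L<2/[1+2\sqrt N(P-1)]$ when the nonsmooth term is convex. Ubl and Hale [19] use blockwise constants, and linear rates under error bounds are found in [6, 18, 21]. All of these works assume a Lipschitz continuous gradient.

The difficulty with a general kernel is that Bregman distances satisfy no triangle inequality. Zhang et al. [20, Assumption B4] analyze delayed Bregman steps for convex problems by assuming a weak form of one. Chraibi et al. [9] avoid that assumption and allow unbounded delays, but for a different, centralized algorithm for convex finite sums, in which workers receive complete iterates. Randomized block Bregman methods without delays are studied in [12]. Cheung, Cole and Tao [8, Sec. 10] pointed out the lack of techniques for asynchronous mirror descent. We know of no earlier convergence theorem for (1)–(2) with a general separable kernel.

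Our main result, Theorem 1, gives stationarity under Assumptions 1–3 and (3) whenever $\gamma L<\bar\gamma$, where
$$\bar\gamma=1-e^{-1/K},\qquad K=\tfrac12\big[\sqrt N(P-1)+\lambda P\big],\qquad\lambda=\lceil\log_2N\rceil.\tag{6}$$
In the Euclidean case (3) is not required, so that the result contains Theorem 14 of [16] for $N\ge2$.

The proof does not estimate gradient errors. Under (3), the error caused by outdated information is a mixed second difference of $f$. Section 2 bounds such differences in terms of a distance which does satisfy the triangle inequality. Section 3 contains the convergence results. Section 4 shows that $\bar\gamma$ is asymptotically best possible, and that (3) is needed for general kernels.

## 2. A distance adapted to the kernel

### 2.1. Basic properties

A *chain* from $u$ to $v$ is a finite sequence $u=u_0,u_1,\dots,u_m=v$ in $X_i$. Its *length* is $\sum_k\sqrt{S_i(u_k,u_{k-1})}$. Let $\rho_i(u,v)$ be the infimum of these lengths, and put
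$$\rho_I(x,y)=\Big(\sum_{i\in I}\rho_i(x_i,y_i)^2\Big)^{1/2},\qquad\rho=\rho_{\mathcal C}.$$
These functions are symmetric and satisfy the triangle inequality, and $\rho_i^2\le S_i$. The construction is a $C^1$ version of the Hessian Riemannian distance; see, e.g., [1].

LEMMA 1 (Properties of $\rho_i$)

(a) *For every $K>0$ and $u,v\in X_i$,*
$$D_i(v,u)+K\rho_i(u,v)^2\le S_i(v,u)/(1-e^{-1/K}).$$

(b) *Given $u_0,\dots,u_m\in X_i$ and $\varepsilon>0$, there is a $c\in X_i$ such that*
$$\rho_i(c,u_k)\le\tfrac12\sum_{j=1}^m\rho_i(u_{j-1},u_j)+\varepsilon,\qquad k=0,\dots,m.$$

(c) *If $u^k,v^k\in X_i$, $u^k\to\bar u\in X_i$ and $S_i(v^k,u^k)\to0$, then $v^k\to\bar u$.*

**Proof:** (a) Let $u_k=u+(k/m)(v-u)$ and $a_k=[\nabla h_i(u_k)-\nabla h_i(u_{k-1})]^{\rm T}(v-u)\ge0$. Then
$$S_i(v,u)=\sum_{k=1}^ma_k,\qquad\rho_i(u,v)\le\sum_{k=1}^m\sqrt{a_k/m},\qquad D_i(v,u)\le\sum_{k=1}^m\Big(1-\frac{k-1}m\Big)a_k.$$
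The last bound is an upper Riemann sum for $D_i(v,u)=\int_0^1[\nabla h_i(u+\sigma(v-u))-\nabla h_i(u)]^{\rm T}(v-u)\,d\sigma$. With $\theta=1/(1-e^{-1/K})>1$, the Cauchy–Schwarz inequality gives
$$\rho_i(u,v)^2\le[\theta S_i(v,u)-D_i(v,u)]\cdot\frac1m\sum_{k=1}^m\frac1{\theta-1+(k-1)/m}.$$
As $m\to\infty$, the last factor tends to $\log[\theta/(\theta-1)]=1/K$.

(b) If $w=u+\sigma(v-u)$ with $\sigma\in[0,1]$, then $S_i(w,u)=\sigma a$ and $S_i(v,w)=(1-\sigma)b$, where $a,b\ge0$ and $a+b=S_i(v,u)$. Hence
$$\sqrt{S_i(w,u)}+\sqrt{S_i(v,w)}\le\sqrt{S_i(v,u)}.\tag{7}$$
Take a chain through $u_0,\dots,u_m$ of length $\Lambda\le\sum_j\rho_i(u_{j-1},u_j)+2\varepsilon$. By continuity, we can insert a point $c$ on one of its segments so that the part from $u_0$ to $c$ has length $\Lambda/2$. By (7), the remaining part has length at most $\Lambda/2$. Each $u_k$ belongs to one of the two parts.

(c) Otherwise, $\|v^k-u^k\|\ge\varepsilon$ along a subsequence, where $\varepsilon>0$ may be taken so small that $\{u\in X_i\mid\|u-\bar u\|\le2\varepsilon\}$ is compact. Let $w^k$ be the point of the segment $[u^k,v^k]$ at distance $\varepsilon$ from $u^k$. By (7), $S_i(w^k,u^k)\to0$. An accumulation point $w\in X_i$ of $\{w^k\}$ then satisfies $w\ne\bar u$ and $S_i(w,\bar u)=0$, which contradicts strict convexity. ■

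### 2.2. Interaction among the components

Given $x,y\in X$ and $I\subseteq\mathcal C$, let
$$\Delta_I(z)=f(y_I,z_{-I})-f(x_I,z_{-I}),\qquad z\in X.$$
This is the effect of moving the components in $I$ from $x_I$ to $y_I$ while the others are held at $z_{-I}$.

LEMMA 2 (Mixed differences) *Under Assumption 1, for all $x,y,z,z'\in X$,*
$$|\Delta_I(z')-\Delta_I(z)|\le L\,\rho_I(x,y)\,\rho_{-I}(z,z').$$

**Proof:** Choose a chain from $x_i$ to $y_i$ for each $i\in I$, and from $z_i$ to $z_i'$ for each $i\notin I$. Let $p_i:[0,1]\mapsto X_i$ traverse the corresponding polygon, with constant velocity on each segment. Let $\mathcal E_i$ be the sum, over its segments $[a,b]$, of $S_i(a,b)$ divided by the time spent on the segment. We claim that
$$|\Delta_I(z')-\Delta_I(z)|\le L\Big(\sum_{i\in I}\mathcal E_i\Big)^{1/2}\Big(\sum_{i\notin I}\mathcal E_i\Big)^{1/2}.\tag{8}$$
If the times are proportional to $\sqrt{S_i(a,b)}$, then $\mathcal E_i$ is the squared length of the chain. The lemma therefore follows from (8) by taking infima over the chains.

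By working in the affine hulls, we may assume that each $X_i$ has nonempty interior. Suppose first that all vertices of the polygons are interior points, and that $f$ and $h$ are in $C^2$ near the product of their convex hulls. Then $-L\nabla^2h\preceq\nabla^2f\preceq L\nabla^2h$, and polarization gives
$$|a^{\rm T}\nabla^2f\,b|\le L\,(a^{\rm T}\nabla^2h\,a)^{1/2}(b^{\rm T}\nabla^2h\,b)^{1/2}.$$
Moreover,
$$\Delta_I(z')-\Delta_I(z)=\int_0^1\!\!\int_0^1\dot p_I(\sigma)^{\rm T}\,\nabla^2_{I,-I}f\big(p_I(\sigma),p_{-I}(\sigma')\big)\,\dot p_{-I}(\sigma')\,d\sigma\,d\sigma'.$$
Since $h$ is separable, the bound on the integrand is a function of $\sigma$ times a function of $\sigma'$. Since also $\int_0^1\dot p_i^{\rm T}\nabla^2h_i(p_i)\dot p_i=\mathcal E_i$, the Cauchy–Schwarz inequality yields (8).

For $C^1$ data, convolve $f$ and $h$ with a nonnegative product mollifier of small support. This preserves the separability of $h$, and the convexity of $Lh\pm f$ near the product of the convex hulls. For fixed polygons and times, (8) involves only finitely many values of $f$ and $\nabla h_i$, so it holds in the limit. Vertices on the boundary are handled by contracting the polygons towards an interior point and using continuity. ■

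The next lemma separates a simultaneous move into individual ones. Its proof uses a dyadic decomposition of the kind familiar from triangular truncation estimates; for the role of such estimates in cyclic methods, see [17].

LEMMA 3 (Splitting a joint step) *Under Assumption 1, for all $x,y,c\in X$,*
$$\Big|f(y)-f(x)-\sum_{i\in\mathcal C}\Delta_i(c)\Big|\le\lambda L\,\rho(x,y)\big[\rho(x,c)+\tfrac12\rho(x,y)\big].$$

**Proof:** Write $a_I=\rho_I(x,y)$ and $b_I=\rho_I(x,c)$. For disjoint sets $I$ and $J$,
$$\Delta_{I\cup J}(c)=\Delta_I(x_J,c_{-J})+\Delta_J(y_I,c_{-I}).$$
By Lemma 2 and the inequality $\rho_I(y,c)\le a_I+b_I$,
$$|\Delta_{I\cup J}(c)-\Delta_I(c)-\Delta_J(c)|\le L[a_Ib_J+a_Jb_I+a_Ia_J]\le L\big[a_{I\cup J}b_{I\cup J}+\tfrac12a_{I\cup J}^2\big].$$
Start from $\Delta_{\mathcal C}(c)=f(y)-f(x)$ and bisect the index sets repeatedly. After $\lambda$ rounds only singletons remain. The sets split in one round are disjoint, so by the Cauchy–Schwarz inequality each round contributes an error of at most $L[a_{\mathcal C}b_{\mathcal C}+\frac12a_{\mathcal C}^2]$. ■

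## 3. Convergence of the partially asynchronous algorithm

### 3.1. Convergence to stationary points

THEOREM 1 (Convergence under relative smoothness) *Let Assumptions 1–3 hold. Assume that either the computations are non-redundant, or $h=\frac12\|\cdot\|^2$ and $\nabla f$ is Lipschitz continuous on $X$ with modulus $L$. Let $\gamma L<\bar\gamma$, with $\bar\gamma$ given by (6), and put $\beta=1-\gamma L/\bar\gamma$. Then, from any $x^0\in X$:*

(a) *$f(x(t))\le f(x^0)$ for all $t$, and*
$$\sum_{t\ge0}S(x(t+1),x(t))\le\frac\gamma\beta\Big[f(x^0)-\inf_Xf\Big].$$

(b) *Every accumulation point of $\{x(t)\}$ in $X$ belongs to $\Omega$.*

(c) *If $\{x(t)\}$ lies in a compact subset of $X$, then its distance to $\{x\in\Omega\mid f(x)\le f(x^0)\}$ tends to zero. If in addition $\Omega$ is finite, then $\{x(t)\}$ converges.*

**Proof:** Let $s(t)=x(t+1)-x(t)$. Let $e_i(t)=-\nabla_if(x^i(t))^{\rm T}s_i(t)$ for $t\in\mathcal T^i$, let $e_i(t)=0$ otherwise, and put $e(t)=\sum_ie_i(t)$. Choosing $y=x_i(t)$ in (1), multiplying by $\ell$ and using (4), we obtain
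$$S_i(x_i(t+1),x_i(t))\le\gamma e_i(t).\tag{9}$$
Define
$$\delta_i(t)=\rho_i(x_i(t),x_i(t+1)),\qquad\delta(t)=\rho(x(t),x(t+1)),\qquad r(t)=\sum_{k=1}^{P-1}\delta(t-k).$$
We first show that
$$f(x(t+1))-f(x(t))\le-e(t)+LD(x(t+1),x(t))+\frac L2\Big[\lambda\delta(t)^2+(\sqrt N+\lambda)\delta(t)r(t)\Big].\tag{10}$$

Fix $t$ and $\varepsilon>0$. Apply Lemma 1.b to the points $x_j(t-P+1),\dots,x_j(t)$, for each $j$. By Minkowski's inequality, this gives a $c\in X$ with
$$\rho(c,x(t))\le R,\qquad\rho(c,x^i(t))\le R\quad(i\in\mathcal C),\qquad\text{where }R=\tfrac12r(t)+\sqrt N\varepsilon.$$
Here we take $x^i(t)=x(t)$ when $t\notin\mathcal T^i$.

Suppose that (3) holds, and form the differences $\Delta_i$ with $x=x(t)$ and $y=x(t+1)$. The $i$th component of $x^i(t)$ is $x_i(t)$, so the convexity of $Lh-f$ gives
$$\Delta_i(x^i(t))\le-e_i(t)+LD_i(x_i(t+1),x_i(t)).$$
By Lemma 2, $\Delta_i(c)\le\Delta_i(x^i(t))+L\delta_i(t)R$. By Lemma 3,
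$$f(x(t+1))-f(x(t))\le\sum_i\Delta_i(c)+\lambda L\delta(t)\big[R+\tfrac12\delta(t)\big].$$
We combine these three inequalities, use $\sum_i\delta_i(t)\le\sqrt N\delta(t)$, and let $\varepsilon\to0$. The result is (10).

In the Euclidean case $\rho$ is the Euclidean distance, and
$$\begin{aligned}\nabla f(x(t))^{\rm T}s(t)+e(t)&=[\nabla f(x(t))-\nabla f(c)]^{\rm T}s(t)+\sum_i[\nabla_if(c)-\nabla_if(x^i(t))]^{\rm T}s_i(t)\\&\le(1+\sqrt N)L\delta(t)R.\end{aligned}$$
As $\lambda\ge1$, the convexity of $Lh-f$ again gives (10), now without the use of (3).

The delayed terms are collected in the customary way. Let
$$V(t)=f(x(t))+\frac L4(\sqrt N+\lambda)\sum_{k=1}^{P-1}(P-k)\,\delta(t-k)^2.\tag{11}$$
From $t$ to $t+1$, the sum in (11) increases by $(P-1)\delta(t)^2-\sum_{k=1}^{P-1}\delta(t-k)^2$. Also,
$$2\delta(t)r(t)\le(P-1)\delta(t)^2+\sum_{k=1}^{P-1}\delta(t-k)^2.$$
Hence (10), Lemma 1.a and (9) yield
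$$V(t+1)-V(t)\le-e(t)+L\big[D(x(t+1),x(t))+K\delta(t)^2\big]\le-\beta e(t).\tag{12}$$
Since $V(0)=f(x^0)$ and $V(t)\ge f(x(t))$, (a) follows from (9) and (12).

For (b), let $x(t_k)\to\bar x\in X$. By (a) and repeated use of Lemma 1.c, $x(t_k+j)\to\bar x$ for every fixed integer $j$. Given $i$, choose $t_k'\in\mathcal T^i$ with $t_k\le t_k'<t_k+P$. Then $x^i(t_k')\to\bar x$ and $x_i(t_k')\to\bar x_i$, and (2) gives $y_i(t_k')\to\bar x_i$. Passing to the limit in (1), we obtain $\nabla_if(\bar x)^{\rm T}(y-\bar x_i)\ge0$ for all $y\in X_i$. Thus $\bar x\in\Omega$.

The first part of (c) follows from (a), (b) and compactness. Compactness and Lemma 1.c also give $s(t)\to0$. The set of accumulation points is then connected, and so is a singleton if it is finite. ■

*Remark.* The bound $\bar\gamma$ exceeds (5) for all $N,P\ge2$. Indeed, $K>1$, $\sqrt N+\lambda\le N+1$, and
$$\frac2{\bar\gamma}=1+\coth\frac1{2K}\le1+2K+\frac1{6K}<1+(N+1)P.$$
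As $N\to\infty$, $\bar\gamma$ is asymptotically twice the bound of [21], which was obtained for the Euclidean case only. In that case our proof gives slightly more. The term $\lambda\delta(t)^2$ is absent from (10), the other $\lambda$ may be replaced by $1$, and $D=\frac12S=\frac12\delta(t)^2$. It is therefore enough that $\gamma L<2/[1+(1+\sqrt N)(P-1)]$.

*Remark.* Separable terms do not affect mixed differences. Suppose that $Mh\pm(f-g)$ are convex for some $M>0$ and some separable $C^1$ function $g$. Then Lemmas 2 and 3 hold with $M$ in place of $L$. Under (3), the constant $K$ in Theorem 1 may thus be replaced by $KM/L$, so that weak coupling permits values of $\gamma L$ close to one.

### 3.2. Solutions on the boundary

When $X$ is not closed, Theorem 1.b does not cover accumulation points outside $X$. We settle this question for convex problems over simplices, which include the traffic example.

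Let $X_i=\{x_i>0\mid\sum_rx_{ir}=b_i\}$ with $b_i>0$, and let $h$ be the entropy. With $g=\nabla_if(x^i(t))$, the Bregman step is
$$x_{ir}(t+1)=b_i\,\frac{x_{ir}(t)\exp(-\gamma g_r)}{\sum_{r'}x_{ir'}(t)\exp(-\gamma g_{r'})}.\tag{13}$$

COROLLARY 1 (Convergence over products of simplices) *In this setting, let Assumptions 1 and 2 and (3) hold, and let $\gamma L<\bar\gamma$. Let $f$ be convex, and suppose that $f$ and $\nabla f$ extend continuously to the closure $\bar X$. Then every accumulation point of the sequence generated by (13) minimizes $f$ over $\bar X$.*

**Proof:** The entropy is strongly convex on $X$, so Theorem 1.a gives $x(t+1)-x(t)\to0$. The set $\Lambda$ of accumulation points is therefore compact and connected.

The right-hand side of (13) extends continuously to $\bar X$. In the limit, it shows that at each $\bar x\in\Lambda$ the entries of $\nabla_if(\bar x)$ are equal on the support of $\bar x_i$. Thus $\bar x$ minimizes $f$ over the face of $\bar X$ whose relative interior contains it.

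Let $G(x)$ be the orthogonal projection of $\nabla f(x)$ onto the subspace parallel to $X$. Suppose that $x,x'\in\Lambda$ lie in the relative interior of the same face. We show that $G(x)=G(x')$, following an argument of Mangasarian [14].

We have $f(x)=f(x')$ and $\nabla f(x)^{\rm T}(x'-x)=0$. Hence $x'$, like $x$, minimizes $y\mapsto f(y)-\nabla f(x)^{\rm T}y$ over $\bar X$. It follows that $[\nabla f(x')-\nabla f(x)]^{\rm T}d\ge0$ for every feasible direction $d$ at $x'$. By symmetry, the reverse inequality holds for every feasible direction at $x$. The two cones of feasible directions coincide and span the subspace, so $G(x)=G(x')$.

Consequently $G$ takes finitely many values on $\Lambda$. By connectedness it takes a single value $\bar G$, and $G(x^i(t))\to\bar G$. If $\bar G_{ir}>\bar G_{ir'}$, then (13) shows that $x_{ir}(t)/x_{ir'}(t)\to0$, and hence that $x_{ir}(t)\to0$. Each component of a point of $\Lambda$ is therefore supported on the smallest entries of the corresponding partial gradient. This is the optimality condition over $\bar X$. ■

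### 3.3. Linear convergence

THEOREM 2 (Linear convergence of Bregman steps) *Let Assumptions 1 and 2 and (3) hold. Let well-defined Bregman steps be used, with $\gamma L<\bar\gamma$. Assume that $f-\mu h$ is convex on $X$ for some $\mu\in(0,L]$, and that $f$ has a minimizer $x^*\in X$. Then there are constants $C$ and $q\in(0,1)$, depending only on $N$, $P$, $\gamma L$ and $\mu/L$, such that*
$$\mu D(x(t),x^*)\le f(x(t))-f(x^*)\le Cq^t\big[f(x^0)-f(x^*)+LD(x^*,x^0)\big],\qquad t\ge0.$$
*In particular, $x(t)\to x^*$.*

The theorem applies, for example, to the logit traffic equilibrium model [11]. There $\mu h$ is added to the objective of Section 1.1, and $L$ is replaced by $L+\mu$.

In the rest of this section the assumptions of Theorem 2 are in force. By rescaling $h$ and adding a constant to $f$, we take $L=1$ and $f(x^*)=0$. Then $\gamma<1$ and $\mu\le1$. The function $V$ of (11) is nonnegative and nonincreasing, with $V(t)=V(0)$ for $t<0$, and $\delta(t)^2\le e(t)$ by (9).

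Let $\tau\in\mathcal T^i$, $z=x^i(\tau)$, $u=x_i(\tau)=z_i$ and $u^+=x_i(\tau+1)$. By (1) and the three-point identity [7], for every $v_i\in X_i$,
$$\gamma\nabla_if(z)^{\rm T}(u^+-v_i)\le D_i(v_i,u)-D_i(v_i,u^+)-D_i(u^+,u).$$
The convexity of $h-f$ and of $f-\mu h$ then gives
$$\gamma[f(u^+,z_{-i})-f(v_i,z_{-i})]\le(1-\gamma\mu)D_i(v_i,u)-D_i(v_i,u^+).\tag{14}$$

LEMMA 4 (Progress over a time window) *For all integers $t\ge0$ and $m\ge1$,*
$$V(t)\le\frac Am\,S(x^*,x(t))+C_m[V(t-P)-V(t+mP)],$$
*where $A=1/\gamma+3\lambda$ and $C_m=7NPm4^m/\beta$.*

**Proof:** Put $x=x(t)$ and $\mathcal W=\{t-P,\dots,t+mP-1\}$, and let
$$E=\sum_{\tau\in\mathcal W}e(\tau),\qquad R^2=\sum_i\Big(\sum_{\tau\in\mathcal W}\delta_i(\tau)\Big)^2.$$
Then $R^2\le2mPE$, and $\beta E\le V(t-P)-V(t+mP)$ by (12).

Let $\phi_i=f(\cdot,x_{-i})$, and consider the times $\tau\in\mathcal T^i$ with $t\le\tau<t+mP$. There are at least $m$ of them, and $\rho(x^i(\tau),x)\le R$ for each. By the convexity of $f$ and Lemma 2,
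$$\phi_i(x_i(\tau+1))-\phi_i(x_i(\tau))\ge-e_i(\tau)-\delta_i(\tau)R.$$
Summation gives $\phi_i(x_i(\tau+1))\ge f(x)-E-R^2$ at each of these times. For any $v\in X$, (14) and Lemma 2 give
$$\phi_i(x_i(\tau+1))-\phi_i(v_i)\le\frac{D_i(v_i,x_i(\tau))-D_i(v_i,x_i(\tau+1))}\gamma+R\,[R+\rho_i(x_i,v_i)].$$
Averaging over these times, we obtain
$$f(x)-\phi_i(v_i)\le\frac{D_i(v_i,x_i)}{\gamma m}+E+\tfrac52R^2+\tfrac12\rho_i(x_i,v_i)^2.$$
We sum over $i$ and apply Lemma 3 with $y=v$ and $c=x$. This yields
$$f(x)-f(v)\le\frac{D(v,x)}{\gamma m}+\lambda\rho(x,v)^2+6NmPE.\tag{15}$$

We next choose $v$ by means of a discrete Hardy inequality. Let
$$v^k=x+4^{-k}(x^*-x),\qquad a_j=[\nabla h(v^j)-\nabla h(v^{j+1})]^{\rm T}(x^*-x)\ge0.$$
Then $\sum_{j\ge0}a_j=S(x^*,x)$ and $S(v^j,v^{j+1})=\frac34\,4^{-j}a_j$. Since $\rho(v^j,x)\to0$, the triangle and Cauchy–Schwarz inequalities give
$$4^k\rho(x,v^k)^2\le\frac34\Big(\sum_{j\ge k}2^{k-j}\sqrt{a_j}\Big)^2\le\frac32\sum_{j\ge k}2^{k-j}a_j.$$
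The sum of the right-hand sides over $k\ge0$ is at most $3S(x^*,x)$. Hence $4^k\rho(x,v^k)^2\le3S(x^*,x)/m$ for some $k<m$.

By convexity, $f(x)-f(v^k)\ge4^{-k}f(x)$ and $D(v^k,x)\le4^{-k}S(x^*,x)$. Inserting $v=v^k$ in (15) and multiplying by $4^k$, we get
$$f(x)\le\frac AmS(x^*,x)+6NPm4^mE.$$
Finally, (11) gives $V(t)-f(x)\le NPE$. ■

**Proof of Theorem 2:** Let
$$w_j(u)=\nabla_jf(x^*)^{\rm T}(u-x_j^*)+\mu D_j(u,x_j^*),\qquad u\in X_j.$$
Both terms are nonnegative. The convexity of $f-\mu h$ and $h-f$ gives
$$\sum_jw_j(x_j)\le f(x)\le\frac1\mu\sum_jw_j(x_j),\qquad x\in X.\tag{16}$$
This proves the first inequality of the theorem.

Put $G=N^2/\mu^2$, and choose $m\ge8AG$ such that $(1-\gamma\mu)^m\le\frac14$. Define
$$t_k=k(m+1)P,\qquad V_k=V(t_k-P),\qquad b_k=\frac{D(x^*,x(t_k))}{2G}.$$

For $\tau\in\mathcal T^i$ with $\tau\ge t_k$, each component of $x^i(\tau)$ is taken from an iterate whose objective value is at most $V_k$. By (16), therefore, $f(x_i^*,x^i_{-i}(\tau))\le NV_k/\mu$. As $f\ge0$, (14) implies
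$$D_i(x_i^*,x_i(\tau+1))\le(1-\gamma\mu)D_i(x_i^*,x_i(\tau))+\gamma NV_k/\mu.$$
Every processor makes at least $m$ updates between $t_k$ and $t_{k+1}$, so
$$b_{k+1}\le\tfrac14b_k+\tfrac12V_k.\tag{17}$$

By (16) again, $S(x^*,x(t_k))\le2Gb_k+V(t_k)/\mu$. Since $A/(m\mu)\le\frac12$ and $4AG/m\le\frac12$, Lemma 4 gives
$$V_{k+1}\le V(t_k)\le\tfrac12b_k+2C_m(V_k-V_{k+1}).\tag{18}$$
Let $U_k=b_k+(1+2C_m)V_k$. Adding (17) and (18), we obtain
$$U_{k+1}\le\tfrac34b_k+(\tfrac12+2C_m)V_k\le\Big(1-\frac1{2+4C_m}\Big)U_k.$$
Since $f(x(t))\le V_k\le U_k$ for $t\ge t_k$, the second inequality follows.

The strictly convex function $D(\cdot,x^*)$ vanishes at $x^*$ and is bounded away from zero outside each neighbourhood of that point. Hence $x(t)\to x^*$. ■

## 4. Qualitative analysis

### 4.1. The admissible step lengths

PROPOSITION 1 (An upper limit on the step length) *Let $p\le N$ be a prime with $p\equiv1\pmod4$, and let*
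$$\gamma>\frac{2\sqrt p}{(p-1)(P-1)}.$$
*There is a quadratic problem over a box, with $L=1$ in the Euclidean case, and a schedule satisfying Assumption 2 and (3), for which Bregman steps of length $\gamma$ produce a nonstationary accumulation point.*

**Proof:** We use $p$ scalar components, and let $f$ be independent of the others. Let $\chi$ be the Legendre symbol modulo $p$, and let $\mathbf1$ be the vector of ones. The Paley matrix $Q=(\chi(i-j))$ is symmetric and satisfies $Q\mathbf1=0$ and $Q^2=pI-\mathbf1\mathbf1^{\rm T}$ [15]. For $\varepsilon\in(0,1)$, the matrix
$$H=Q/\sqrt p+\varepsilon\mathbf1\mathbf1^{\rm T}/p$$
therefore has norm one, and $H\mathbf1=\varepsilon\mathbf1$. Let $f(x)=\frac12x^{\rm T}Hx$ on $[-1,1]^p$. Neither $\mathbf1$ nor $-\mathbf1$ is stationary.

Start at $\mathbf1$, and let all processors update at all times. Processor $i$ reads $x_j(t-P+1)$ if $\chi(i-j)=1$, and $x_j(t)$ otherwise. Then $x(t)=\xi(t)\mathbf1$. If the projection is omitted,
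$$\xi(t+1)=(1-\gamma\varepsilon)\xi(t)+\gamma b\,[\xi(t)-\xi(t-P+1)],\qquad b=\frac{p-1}2\Big(\frac1{\sqrt p}+\frac\varepsilon p\Big),$$
with $\xi(t)=1$ for $t\le0$. The series $Y(z)=\sum_{t\ge0}[1-\xi(t)]z^t$ satisfies
$$Y(z)\Big\{\gamma\varepsilon z+(1-z)\big[1-\gamma b(z+\dots+z^{P-1})\big]\Big\}=\frac{\gamma\varepsilon z}{1-z}.$$
The expression in braces equals one at $z=0$. For $\varepsilon=0$ it is negative at some point of $(0,1)$, because $\gamma b(P-1)>1$. For small $\varepsilon>0$ it thus has a zero in $(0,1)$. The series $Y$ cannot converge at that zero, so $\{\xi(t)\}$ is unbounded.

Let $t_1\ge1$ be the first time with $|\xi(t_1)|\ge1$. The projected iteration reaches $\pm\mathbf1$ at time $t_1$. From then on, replace every read time earlier than $t_1$ by $t_1$. This restores the initial situation, up to sign. Repeating the construction, we obtain a sequence which visits $\{\mathbf1,-\mathbf1\}$ infinitely often. ■

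By the prime number theorem for arithmetic progressions, we may choose $p=(1-o(1))N$. The limit in Proposition 1 and the bound $\bar\gamma$ are then both equal to
$$\frac{2+o(1)}{\sqrt N\,(P-1)}\qquad\text{as }N\to\infty,\text{ uniformly in }P\ge2.$$
To leading order, the step lengths that are safe for quadratic problems are thus safe for all separable kernels.

### 4.2. The non-redundancy condition

The next example prescribes gradients at finitely many points, in the spirit of the constructions in [10].

PROPOSITION 2 (Failure without non-redundancy) *For every $\gamma\in(0,1]$ there are a closed simplex, a smooth kernel, and a smooth convex $f$ satisfying Assumption 1 with $L=1$, such that Bregman steps of length $\gamma$ with $\tau_1^1(t)=t-1$ enter a cycle of nonstationary points.*

**Proof:** We use a single component, and let $f$ be independent of the others. Choose an integer $n>2+5/\gamma$. The simplex has the unit vectors $v_0,\dots,v_n$ as vertices.

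We define matrices $F$ and $H$, indexed by $0,\dots,n$, with zero diagonals. For distinct $j,k\ge1$, let $d=(k-j)\bmod n$.

- Let $F_{jk}=n-1$ if $d=2$, and let $F_{02}=n-1$. All other off-diagonal entries of $F$ equal $1$.
- Let $H_{jk}=2$ if $d=1$, and $H_{jk}=n+2-d$ if $d\ge2$. Let $H_{01}=2$. All other off-diagonal entries in row $0$ and column $0$ equal $3n$.

Both $F$ and $H-F$ have positive off-diagonal entries. For such a matrix $B$, the convex function
$$\psi_B(x)=\varepsilon\log\sum_j\exp(-(Bx)_j/\varepsilon)$$
satisfies $[\nabla\psi_B(v_j)]_k\to-B_{jk}$ as $\varepsilon\to0$. With a constant $\omega>0$, put
$$f(x)=\psi_F(x)+\omega x_0,\qquad h(x)=\psi_F(x)+\psi_{H-F}(x)+\varepsilon\|x\|^2.$$
Then $f$ and $h\pm f$ are convex, and $h$ is strictly convex.

A step from $v_b$ with gradient $\nabla f(v_a)$ ends at $v_c$ if entry $c$ is the smallest entry of $\gamma\nabla f(v_a)+\nabla h(v_c)-\nabla h(v_b)$. Starting from $v_0$, we verify this for the triples
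$$(a,b,c)=(0,0,1),\ (0,1,2),\ (1,2,3),\ \dots,$$
which continue cyclically through $1,\dots,n$. Entry $0$ exceeds entry $c$ if $\omega$ is large. For $k\ge1$ with $k\ne c$, entry $k$ minus entry $c$ tends, as $\varepsilon\to0$, to
$$\Gamma_k=\gamma(F_{ac}-F_{ak})+H_{bk}-H_{ck}-H_{bc},\qquad\text{where }H_{bc}=2.$$
For the first triple, $\Gamma_k\ge-(n-2)+3n-n-2>0$. For the others, $F_{ac}-F_{ak}\ge n-2$ and $H_{bk}-H_{ck}\ge-3$, so that $\Gamma_k\ge\gamma(n-2)-5>0$.

There are finitely many triples. For small $\varepsilon$ the iterates therefore cycle through $v_1,\dots,v_n$. None of these points is stationary, since $\nabla f(v_j)^{\rm T}(v_k-v_j)\to-F_{jk}<0$ for distinct $j,k\ge1$. ■

The two kinds of delay thus behave differently. Bounded delays in the other processors' components are compensated for by a step length that depends only on $N$, $P$ and $L$. For a delay of one time unit in a processor's own component, no such step length exists.

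## 5. Concluding remarks

Under non-redundant computations, the partially asynchronous CA algorithm needs neither a Lipschitz continuous gradient nor strongly monotone, Lipschitz continuous mappings. Smoothness and monotonicity relative to a separable kernel suffice, and the resulting step length bound is asymptotically best possible.

Several questions remain. The separability of the kernel is used essentially in Lemma 2. The exact step length threshold for fixed $N$ is not determined. Accumulation points outside a non-closed $X$ are treated only in the setting of Corollary 1. Theorem 2 is restricted to Bregman steps, and the value of $1-q$ given by its proof is exponentially small in a polynomial of $N$, $L/\mu$ and $1/(\gamma L)$; we do not claim that this rate is sharp.
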